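\documentclass[twocolumn,amsthm]{autart}
\usepackage{amssymb,amsmath,booktabs}
\newcommand{\NL}{\textsc{NL}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\PH}{\textsc{PH}}
\newcommand{\ModPH}{\textsc{ModPH}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\blk}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{On Strong Periodic D-Detectability of Discrete Event Systems with Commuting Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong periodic D-detectability requires that, along every trajectory of a discrete event system, the observations separate given pairs of states again and again. Balun and Masopust proved that its verification is \NP-complete for one observable event and \PSpace-complete for two. We determine how far the single-event bound extends when all events are powers of one event. The problem is already \PSpace-complete for two observable events that act as a permutation $\pi$ and its power $\pi^q$, where $q$ is part of the input and the system has a set of initial states. We then fix the set $S$ of exponents. The problem is \PSpace-complete if a finite monoid computed from $S$ contains a nonsolvable group. Otherwise it lies in \ModPH, the polynomial hierarchy with modular counting. The first case includes $S=\{1,15,90\}$ and almost all triples, and the second includes all pairs. For fixed coprime exponents $p<q$, the problem is \NP-complete if $q\le 3$, $\Sigma^{\rm p}_{q-2}$-hard if $q\ge4$, and hard for the whole polynomial hierarchy if $q\ge 8$.
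\end{abstract}
\end{frontmatter}

\section{Introduction}
A discrete event system (DES) is detectable, in the sense of Shu et al.~\cite{SLY}, if its state can be recovered from observations. Shu and Lin~\cite{SL} weakened this requirement to D-detectability, where only the pairs of states listed in a specification have to be told apart. The weak variants of detectability are \PSpace-complete~\cite{Zhang17}, and the strong variants are \NL-complete~\cite{Masopust18}.

Strong periodic D-detectability does not follow this pattern. Balun and Masopust~\cite{BM} proved that it is \PSpace-complete for two observable events and \NP-complete for one. Zhang~\cite{Zhang21} later extended the \PSpace\ upper bound to systems with deadlocks and unobservable cycles.

The single-event algorithm of~\cite{BM} works because the state estimate depends only on the elapsed time, so it can be computed by matrix powering. Many systems with several events share this feature. If two events commute, every reachable estimate is described by two binary numbers. The intersection nonemptiness problem, on which the \PSpace-hardness proof of~\cite{BM} is based, is then in \NP\ as well. One might therefore expect the \NP\ bound to extend to commuting events. We know of no published lower bound above \NP\ for such systems.

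We study a very restricted form of commutation. A plant is driven by a single event, the tick of a clock. A sensor reports at irregular moments how many ticks have passed, and the gaps between reports come from a finite set $S$ of \emph{durations}. The estimate still depends on the elapsed time alone. The only new question is whether the reports can keep missing the moments at which the specified pairs are separated.

We show that this question is \PSpace-complete for the two durations $1$ and $q$, with $q$ part of the input, even if the plant is a disjoint union of cycles (Theorem~\ref{thm:two}). The \PSpace-hardness theorem of~\cite{BM} thus holds for systems whose transition monoid is a cyclic group. As in~\cite{BM}, the systems have a set of initial states.

We then fix $S$. For coprime durations $p<q$, the \NP\ bound holds if $q\le3$ (Theorem~\ref{thm:np}) and fails for every $q\ge 4$, unless the polynomial hierarchy collapses (Theorem~\ref{thm:sigma}). For $q\ge8$, the problem is hard for the entire hierarchy (Theorem~\ref{thm:ph}). Finally, for every $S$, the problem is \PSpace-complete or belongs to \ModPH, according to a decidable algebraic condition (Theorem~\ref{thm:dich}). Three fixed durations suffice for \PSpace-hardness, whereas two do not unless \ModPH\ $=$ \PSpace\ (Theorems~\ref{thm:pairs} and~\ref{thm:three}). Table~\ref{tab} gives an overview.

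Our proofs build on several earlier ideas. The encoding of assignments by residues is due to Stockmeyer and Meyer~\cite{SM}. The description of \PSpace\ and \ModPH\ by exponentially long products in a finite monoid comes from Barrington~\cite{Barrington}, Cai and Furst~\cite{CF}, and Hertrampf et al.~\cite{HLSVW}. Closest in method are G\"oller and Lohrey~\cite{GL}, who combined the two ideas to prove \PSpace-hardness of model checking for one-counter processes. Their reduction keeps its data in control states, and it inspects the counter on side branches. Here there is no control state, and the counter only grows. Our constructions for two durations are related to the results of Barrington et al.~\cite{BLMS} on mazes of constant width and of Hansen et al.~\cite{HMV} on cylindrical branching programs. In those models the edges can be chosen, while our graph is dictated by $S$ and only its vertices can be switched, by unions of residue classes.

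\begin{table*}\centering
\begin{tabular}{@{}lll@{}}\toprule
durations ($p<q$ coprime) & known~\cite{BM} & new\\\midrule
$\{1\}$ & \NP-complete & ---\\
$\{p,q\}$, $q\le3$ & in \PSpace & \NP-complete (Thm~\ref{thm:np})\\
$\{p,q\}$, fixed $q\ge4$ & in \PSpace & $\Sigma^{\rm p}_{q-2}$-hard, in \ModPH\ (Thms~\ref{thm:sigma}, \ref{thm:pairs})\\
$\{p,q\}$, fixed $q\ge8$ & in \PSpace & \PH-hard, in \ModPH\ (Thms~\ref{thm:ph}, \ref{thm:pairs})\\
$\{1,q\}$, $q$ part of the input & in \PSpace & \PSpace-complete (Thm~\ref{thm:two})\\
$\{1,15,90\}$ and almost all fixed triples & in \PSpace & \PSpace-complete (Thm~\ref{thm:three})\\\bottomrule
\end{tabular}
\caption{Strong periodic D-detectability when all events are powers of one event; the new lower bounds hold even if that event is a permutation}
\label{tab}
\end{table*}

\section{Preliminaries and Definitions}
A DES is a nondeterministic automaton $G=(Q,\Sigma,\delta,I)$ with a nonempty set $I$ of initial states. Throughout the paper, all events are observable and every state has an outgoing transition. The \emph{estimate} after a string $w$ is $\delta(I,w)$. Given a specification $T_{spec}\subseteq Q\times Q$, an estimate is \emph{ambiguous} if it contains both states of a pair from $T_{spec}$.

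The DES is \emph{strongly periodically D-detectable} if there is a bound on the number of consecutive ambiguous estimates along its trajectories. For systems without unobservable events, this is the definition of~\cite{SL,BM}. The property is decidable in polynomial space~\cite{BM}.

Relations and maps are composed from left to right. A relation is \emph{nilpotent} if one of its powers is empty. A \emph{group in a monoid} is a subsemigroup that is a group, and its identity may differ from that of the monoid. A finite monoid is \emph{solvable} if all groups in it are solvable.

\subsection{Complexity Background}
All reductions are polynomial-time many-one reductions. The polynomial hierarchy \PH\ is the union of the classes $\Sigma^{\rm p}_k$. The truth of quantified Boolean formulas with $k$ alternating blocks, the first one existential, is $\Sigma^{\rm p}_k$-complete. It is \PSpace-complete if $k$ is unbounded.

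The class \ModPH\ is the closure of P under existential, universal, and modular counting quantifiers over strings of polynomial length. It lies between \PH\ and \PSpace. We use two known facts.

\begin{description}
\item[(A)] Let $\Mon$ be a finite solvable monoid, $F\subseteq\Mon$, $r$ a polynomial, and $f$ a polynomial-time function with values in $\Mon$. The set of all $x$ with $f(x,0)f(x,1)\cdots f(x,2^{r(|x|)}-1)\in F$ belongs to \ModPH~\cite{HLSVW}.
\item[(B)] Every language in \PH\ reduces to the following problem. Given a circuit $\varphi$, is there $x$ such that, for all $y$, the number of $z$ satisfying $\varphi(x,y,z)$ is even?
\end{description}
Fact (B) combines $\mathrm{PH}\subseteq\mathrm{BPP}^{\oplus\mathrm P}$~\cite{Toda}, the relativized inclusion $\mathrm{BPP}\subseteq\Sigma_2^{\rm p}$~\cite{Lautemann}, and $\mathrm P^{\oplus\mathrm P}=\oplus\mathrm P$~\cite{PZ}.

\section{Definition of the Problem}
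Let $H=(Q,\{a\},\delta,I)$ be a DES with one event, and let $S$ be a finite nonempty set of positive integers. The DES $H^S$ has the states and the initial states of $H$. For every $s\in S$, it has an event $a_s$ that acts as $a^s$. The problem $\SPD(S)$ asks, given $H$ and $T_{spec}$, whether $H^S$ is strongly periodically D-detectable.

The problems $\SPD(S)$ and $\SPD(dS)$ are equivalent. In one direction, replace $a$ by $a^d$. In the other, subdivide every transition into $d$ transitions. Both operations turn permutations into permutations. From now on, we assume that $\gcd S=1$ and write $q=\max S$.

Every infinite string is a trajectory of $H^S$, and the estimate after $a_{s_1}\cdots a_{s_k}$ is $\delta(I,a^t)$ with $t=s_1+\dots+s_k$. We call the time $t$ \emph{open} if $\delta(I,a^t)$ is ambiguous, and \emph{closed} otherwise. A \emph{walk} is an increasing sequence of open times whose consecutive differences lie in $S$. All large times are sums of durations. Hence $H^S$ is strongly periodically D-detectable if and only if the lengths of walks are bounded.

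\begin{exmp}
Let $H$ be the cycle $0\to1\to2\to0$ with $I=\{0,1\}$ and $T_{spec}=\{(0,1),(1,2)\}$. The closed times are $2,5,8,\ldots$, so $H$ is strongly periodically D-detectable. The system $H^{\{1,2\}}$ is not, because of the walk $0,1,3,4,6,\ldots$ \hfill$\diamond$
\end{exmp}

The \emph{lane} of a time is its residue in $\Z_q$. The $i$th \emph{row} consists of the times $iq,\ldots,iq+q-1$. A row whose open times occupy the set $O$ of lanes is denoted by $[O]$, and $\blk{O}$ stands for $q$ copies of $[O]$. The infinite string of all rows is the \emph{pattern} of the instance.

Let $w$ be a nonempty string of rows. A \emph{path through $w$} starts at any time of the row preceding $w$, makes steps from $S$ that land on open times of $w$, and ends in the last row of $w$. Let $\rho(w)\subseteq\Z_q\times\Z_q$ consist of the pairs (first lane, last lane) of these paths. A path cannot skip a row, and it can be cut at its last visit to any row. Therefore $\rho(ww')=\rho(w)\rho(w')$.

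We denote by $\Mon_S$ the monoid generated by the relations of the $2^q$ possible rows. It is finite and computable from $S$.

\begin{lem}\label{lem:nil}
If the pattern is $w_0w^\omega$, then $H^S$ is strongly periodically D-detectable if and only if $\rho(w)$ is nilpotent. For $n=|Q|$, this is also equivalent to $\rho(w_H)=\emptyset$, where $w_H$ consists of the rows with indices $2^n\le i<2^n+2^{n+q}$.
\end{lem}
\begin{proof}
Every sufficiently long walk contains a path through an occurrence of $w^k$. Conversely, such a path contains a walk of at least $k$ times. This proves the first claim.

There are at most $2^n$ estimates, so from row $2^n$ on the pattern is $w^\omega$ for some $w$ with at most $2^n$ rows. A nilpotent relation on $q$ elements has an empty $q$th power. The second claim follows, since $w^q$ is a prefix of $w_H$ and $w_H$ is a prefix of a power of $w$.
\end{proof}

We write $R\cdot w$ for the image of a set $R$ of lanes under $\rho(w)$. Let $\Gamma$ be the digraph on $\Z_q$ with the arcs $v\to v+s$ for $s\in S\setminus\{q\}$. To compute $R\cdot[O]$, start with $R$ and process the lanes in the order of their times. A closed lane is removed, and an open lane is added if one of its predecessors in $\Gamma$ is currently present. This gives two rules.
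\begin{description}
\item[(R1)] If $R\subseteq O$, then $R\cdot\blk{O}$ is the set of lanes reachable from $R$ in $\Gamma$ without leaving $O$.
\item[(R2)] If no arc leads from $R$ to $O\setminus R$, then $R\cdot[O]=R\cdot\blk{O}=R\cap O$.
\end{description}
If $S=\{p,q\}$, then $\Gamma$ is a directed cycle. In this case we rename the lane $pv$ to $v$, so that the arcs are $v\to v+1$.

\section{Results}
In all our reductions, a circuit describes an exponentially long string of instructions, and one period of the pattern executes this string. We first explain how to obtain such patterns from a permutation of polynomial size.

\subsection{Encoding Long Strings by a Permutation}
A \emph{test} is a periodic set of natural numbers, given by its table over one period. A number \emph{passes} the test if it belongs to the set.

Consider a Boolean circuit with one output gate for each symbol of an alphabet $\Lambda$, such that at most one output is true on every input. Listing the true outputs for all inputs, in lexicographic order, gives a string over $\Lambda$. We say that the circuit \emph{describes} this string.

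The encoding of~\cite{SM} scatters the inputs over the period in an uncontrolled order. We need to preserve their order. For this we combine residues with rapidly decreasing weights, which Lohrey~\cite{Lohrey} used for a similar purpose in compressed strings.

\begin{lem}\label{lem:order}
Given a circuit describing a string $W$, one can compute in polynomial time a list of tests for every $\lambda\in\Lambda$, and a common period $M$ of these tests, with the following property. Say that $u$ has \emph{label} $\lambda$ if it passes all tests of $\lambda$. Then every number has at most one label, and the labels occurring along $0,1,\ldots,M-1$ spell $W$.
\end{lem}
\begin{proof}
Let the gates be $1,\ldots,N$, with the inputs first and with fan-in at most two. Divide the first $N(2N+1)$ primes into $N$ groups of equal size, and let $M_i$ be the product of the $i$th group. Then $M_i>2\cdot3^N$. Put
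\[
 M=M_1\cdots M_N,\qquad d_i=\frac{M}{M_i}\Big\lfloor\frac{M_i}{3^i}\Big\rfloor .
\]
We have $3^{-i}M/2<d_i\le3^{-i}M$, and hence $d_i>\sum_{j>i}d_j$. Thus $u(b)=\sum_i b_id_i$ is smaller than $M$ and increases strictly with the lexicographic order of $b\in\{0,1\}^N$. Moreover, $u(b)\equiv b_id_i\pmod{M_i}$.

The number $d_i$ is divisible by $M/M_i$ but not by $M$. Hence some prime factor $r_i$ of $M_i$ does not divide $d_i$. Define $b_i(u)=0$ if $r_i$ divides $u$, and $b_i(u)=1$ otherwise. Then $b_i(u(b))=b_i$. The tests of $\lambda$ are:
\begin{enumerate}
\item $u\equiv b_i(u)d_i\pmod r$, for every $i$ and every prime factor $r$ of $M_i$;
\item for every gate $i$ that is not an input, $b_i(u)$ is the value that the gate computes from the values $b_j(u)$ of its predecessors;
\item $b_i(u)=1$ for the output gate $i$ of $\lambda$.
\end{enumerate}
Each test depends on the residues of $u$ modulo at most three primes, so its table has polynomial size.

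The numbers below $M$ that pass the tests (1) are exactly the numbers $u(b)$. Such a number passes (2) if and only if $b$ is a computation of the circuit. Since the inputs come first, the computations are ordered by their inputs. The test (3) selects the label.
\end{proof}

We build patterns from \emph{rounds}. Round $u$ is a concatenation of blocks, and the list of blocks is the same for all $u$. A block has one of three forms:
\begin{itemize}
\item a constant string of rows;
\item ``$w$ if $u$ passes the test $A$, else $w'$'', where $|w|=|w'|$;
\item ``$w$ if $u$ passes all of $A_1,\ldots,A_k$, else $w'$'', where $w$ is obtained from $w'$ by closing some times.
\end{itemize}

\begin{lem}\label{lem:real}
Given a list of blocks, one can construct in polynomial time a DES $H$ whose single event is a permutation, and a specification, such that the pattern is the concatenation of the rounds $0,1,2,\ldots$
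\end{lem}
\begin{proof}
Let a round consist of $L$ times. For each offset $j<L$, the set of all $u$ for which the time $Lu+j$ should be open is a union of explicitly given tests. For a block of the third form, this set is empty, or contains all numbers, or is the union of the complements of $A_1,\ldots,A_k$.

For every $j$ and every test $A$ in its union, say with period $m$, create a cycle $0\to1\to\dots\to Lm-1\to0$ with the initial state $0$. Mark its states $Lu+j$ with $u\in A$ and $u<m$. Add an initial state $\bot$ with a self-loop, and let $T_{spec}$ pair every marked state with $\bot$. A time is open exactly when some cycle is in a marked state, as required.
\end{proof}

All our lower bounds use Lemma~\ref{lem:real}, and hence they hold when $a$ is a permutation. With the tests of Lemma~\ref{lem:order}, the pattern is $w^\omega$, where $w$ consists of the rounds $0,\ldots,M-1$. We call $w$ \emph{the period}.

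Notice that a label can directly close a time, by a block of the third form, but there is no block by which it opens one. Much of the work below serves to get around this asymmetry.

\subsection{The Case of Two Durations}

\begin{thm}\label{thm:sigma}
For coprime $p<q$ with $q\ge3$, the problem $\SPD(\{p,q\})$ is $\Sigma^{\rm p}_{q-2}$-hard.
\end{thm}
\begin{proof}
The reachable lanes will form an interval of the cycle $\Gamma$, and we use its length as a register. One spare value of the register allows an operation to be cancelled by another operation. Each level of cancellation gives one quantifier alternation, and the last level evaluates the tests.

\emph{The register.} For $0\le h\le q-1$, the set $\{j-h,\ldots,j-1\}$ represents the \emph{value} $h$ at the \emph{origin} $j$. The value $0$ is the empty set. Define operations on values as follows:
\begin{itemize}
\item $D_i$, for $1\le i\le q-1$, changes $i$ to $i-1$;
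\item $U_i$, for $1\le i\le q-2$, changes $i$ to $i+1$.
\end{itemize}
Both fix all other values. Thus $D_iD_{i+1}\cdots D_l$ lowers every value in $[i,l]$ by one, and $U_lU_{l-1}\cdots U_i$ raises every value in $[i,l]$ by one. For $l<i$, these sequences are empty.

At the origin $j$, the operation $D_i$ is realized by
\[
 \blk{\Z_q\setminus\{j,j-i\}}\ \blk{\Z_q\setminus\{j\}} .
\]
Indeed, the only arc leaving a nonempty interval enters $j$, so by (R2) the first part just deletes the lane $j-i$. By (R1), the second part restores this lane exactly when $h>i$, and it adds nothing else.

By (R1), the string $\blk{\Z_q\setminus\{j+1\}}$ turns a value $h\in[1,q-2]$ at the origin $j$ into the value $h+1$ at the origin $j+1$, and it preserves $0$. Apply $D_{i+1}\cdots D_{q-1}$, then this string, and then $D_2\cdots D_i$ at the new origin. The nonzero values change as follows:
\[
\begin{array}{ll}
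 h\mapsto h\mapsto h+1\mapsto h & \text{if } h<i,\\
 h\mapsto h\mapsto h+1\mapsto h+1 & \text{if } h=i,\\
 h\mapsto h-1\mapsto h\mapsto h & \text{if } h>i.
\end{array}
\]
This realizes $U_i$ and advances the origin. As $U_i$ is idempotent, doing so $q$ times realizes $U_i$ and restores the origin.

We now fix the origin $0$. The row $[\Z_q\setminus\{0\}]$ realizes the identity. Padding with it, we realize all operations and the identity by strings of a common length $O(q^3)$, each ending with this row.

\emph{Cancellation.} The operations of \emph{level} $c$ are $D_1,\ldots,D_c$ and $U_1,\ldots,U_{c-1}$. They map $[0,c]$ into itself. For $c\le q-2$ and an operation $X$ of level $c$, define $\alpha$, $X'$, and $\beta$ by
\[
\begin{array}{c|ccc}
 X&\alpha&X'&\beta\\\hline
 D_i&U_c\cdots U_{i+1}&U_i&D_i\cdots D_{c+1}\\
 U_i&U_c\cdots U_{i}&D_{i+1}&D_{i+2}\cdots D_{c+1}
\end{array}
\]
All operations in the table have level $c+1$. On $[0,c]$ we have
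\begin{equation}\label{eq:cancel}
 \alpha\beta=X,\qquad \alpha(X')^m\beta=\mathrm{id}\quad(m\ge1).
\end{equation}
To see this, note that a value $h<i$ is never changed. A value $h>i$ is raised by $\alpha$ to $h+1\ge i+2$, ignored by $X'$, and restored by $\beta$. It remains to follow the value $i$. For $X=D_i$, it is lowered by $\beta$ to $i-1$, unless $X'$ has raised it to $i+1$, in which case it ends at $i$. For $X=U_i$, it is raised by $\alpha$ to $i+1$ and stays there, unless $X'$ returns it to $i$.

\emph{The formula.} Put $k=q-2$. A formula with $k$ alternating blocks $x_1,\ldots,x_k$ can be written as $\Psi=\exists x_1\psi_1$, where $\psi_c=\neg\exists x_{c+1}\psi_{c+1}$ for $c<k$ and $\psi_k$ is quantifier-free. Let $X_1=D_1$. For $c<k$, let $\alpha_c,X_{c+1},\beta_c$ be the entries of the table for $X_c$ at level $c$.

Let $W_k(x_1,\ldots,x_k)$ be $X_k$ if $\psi_k$ holds, and empty otherwise. For $c<k$, let
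\[
 W_c(x_1,\ldots,x_c)=\alpha_c\Big(\prod_{x_{c+1}}W_{c+1}(x_1,\ldots,x_{c+1})\Big)\beta_c ,
\]
with the product in lexicographic order. By \eqref{eq:cancel} and downward induction, $W_c$ acts on $[0,c]$ as $X_c$ if $\psi_c$ holds, and as the identity otherwise. Consequently,
\[
 W=D_kD_{k-1}\cdots D_2\prod_{x_1}W_1(x_1)
\]
maps all of $[1,k]$ to $0$ if $\Psi$ is true, and to $1$ if $\Psi$ is false. All its operations have level $k$.

The string $W$ is described by a circuit of polynomial size. Indeed, after the prefix $D_k\cdots D_2$, it consists of one segment of length $O(k^2)$ for each assignment $(x_1,\ldots,x_k)$. The segment lists, by increasing $c$, the sequences $\alpha_c$ for which $x_{c+1},\ldots,x_k$ contain only zeros. It continues with $W_k$. It ends by listing, by decreasing $c$, the sequences $\beta_c$ for which $x_{c+1},\ldots,x_k$ contain only ones. The circuit reads an assignment and a position in its segment, where the prefix is counted as part of the first segment.

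\emph{The rounds.} Apply Lemma~\ref{lem:order} to this circuit. Round $u$ starts with $D_{k+1}$, which maps every value into $[0,k]$ and fixes $[0,k]$ pointwise. For every operation $X$ of level $k$, with the entries $\alpha,X',\beta$ at level $k$, the round continues with
\begin{itemize}
\item the string for $\alpha$;
\item for every test $A$ of $X$, the block ``identity if $u$ passes $A$, else $X'$'';
\item the string for $\beta$.
\end{itemize}
By \eqref{eq:cancel}, round $u$ acts on $[0,k]$ as the label of $u$, or as the identity if $u$ has no label. Hence the period $w$ acts as $D_{k+1}W$.

If $\Psi$ is false, then $w$ fixes the value $1$, and $\rho(w)$ is not nilpotent. If $\Psi$ is true, then $w$ maps the value $q-1$, which is the set $\Z_q\setminus\{0\}$, to the empty set. Since the lane $0$ is closed in the last row of $w$, we get $\rho(w)^2=\emptyset$. Lemmas~\ref{lem:nil} and~\ref{lem:real} complete the proof.
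\end{proof}

\begin{thm}\label{thm:two}
Deciding strong periodic D-detectability is \PSpace-complete for DESs with two observable and no unobservable events, even if the events act as a permutation $\pi$ and its power $\pi^q$, where $q$ is given in unary.
\end{thm}
\begin{proof}
Membership is known~\cite{BM}. The reduction of Theorem~\ref{thm:sigma} runs in time polynomial in $q$ and in the size of $\Psi$. Given a formula with any number $k$ of blocks, apply it with $p=1$ and $q=k+2$, and output $H^{\{1,q\}}$.
\end{proof}

The register above is a single interval. A longer cycle $\Gamma$ has room for two independent lanes, and exchanging them counts modulo two.

\begin{thm}\label{thm:ph}
For all fixed coprime $p<q$ with $q\ge8$, every language in \PH\ reduces to $\SPD(\{p,q\})$.
\end{thm}
\begin{proof}
Let $C=\{0,2,4,6\}$. Starting from a subset of $\{0,4\}$, consider the string
\[
 \blk{\{0,1,2,4,5,6\}}\,\blk{C}\ w'\ \blk{\Z_q\setminus\{1,5\}}\,\blk{\{0,4\}},
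\]
where $w'$ consists of rows $[O]$ with $O\subseteq C$. By (R1) and (R2), the part before $w'$ sends $0$ to $\{0,2\}$ and $4$ to $\{4,6\}$. There are no arcs inside $C$, so $w'$ deletes the lanes that it closes at least once. The part after $w'$ sends $2$ and $4$ to $4$, and it sends $6$ and $0$ to $0$. Thus the lanes $0,2,4,6$ of $w'$ carry the pairs $(0,0)$, $(0,4)$, $(4,4)$, $(4,0)$, respectively.

Let $B$ be a relation on $\{0,4\}$ that is used as a label. For each lane $v\in C$, we put the following blocks into $w'$.
\begin{itemize}
\item If $v$ carries a diagonal pair outside $B$: ``$[C\setminus\{v\}]$ if $u$ passes all tests of $B$, else $[C]$''.
\item If $v$ carries an off-diagonal pair outside $B$: the row $[C\setminus\{v\}]$.
\item If $v$ carries an off-diagonal pair of $B$: for every test $A$ of $B$, ``$[C]$ if $u$ passes $A$, else $[C\setminus\{v\}]$''.
\end{itemize}
The whole string acts as $B$ if $u$ has the label $B$, and as the identity otherwise. A round consists of one such string for each $B$. For any string $W$ of relations described by a circuit, the period then acts on $\{0,4\}$ as the product of $W$.

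Take an instance $\varphi$ of (B), and let $N(x,y)$ be the number of satisfying $z$. We use the relations
\begin{align*}
 \iota&=\{(0,0),(4,0)\}, & \sigma&=\{(0,4),(4,0)\},\\
 \kappa&=\{(0,0),(4,4),(4,0)\}, & \tau&=\{(4,0)\},
\end{align*}
and the string
\[
 W=\iota\prod_x\Big(\Big(\prod_y\sigma^{N(x,y)}\kappa\Big)\tau\Big).
\]
A circuit describes $W$ by emitting at most four symbols for every triple $(x,y,z)$.

Starting from $\{0\}$, the product over $y$ yields $\{0\}$ if all $N(x,y)$ are even, and $\{0,4\}$ otherwise. The relation $\tau$ maps these two sets to $\emptyset$ and $\{0\}$, respectively. Hence the product of $W$ is empty for a positive instance, and it contains $(0,0)$ for a negative one. The period ends with the row $[\{0,4\}]$, so its relation is nilpotent exactly for the positive instances.
\end{proof}

\subsection{The Case of Arbitrary Durations}
We need a description of groups of relations. It is essentially due to Montague and Plemmons~\cite{MP}, and we prove it in the form that we use.

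\begin{lem}\label{lem:group}
Let $K$ be a group of relations on a finite set $V$. There are sets $V_1,\ldots,V_r\subseteq V$ such that, for every $g\in K$, the relation $g\cap(V_j\times V_j)$ is a permutation $g_j$ of $V_j$, and $g\mapsto(g_1,\ldots,g_r)$ is an injective homomorphism.
\end{lem}
\begin{proof}
Let $e$ be the identity of $K$, and let $g^{-1}$ denote the group inverse. Since $e^2=e$, the relation $e$ is a preorder on $V_e=\{v\mid(v,v)\in e\}$. Its equivalence classes form a finite poset.

For $v\in V_e$ and $g\in K$, the equality $gg^{-1}=e$ gives $v'$ with $(v,v')\in g$ and $(v',v)\in g^{-1}$. If $v_1',v_2'$ are chosen in this way for $v_1,v_2$, then $(v_1,v_2)\in e$ implies $(v_1',v_2')\in g^{-1}eg=e$. Hence $v'\in V_e$, and $[v]\mapsto[v']$ is a well-defined monotone map. These maps form an action of $K$ by automorphisms of the poset, so every orbit is an antichain.

Let $V_j$ contain one representative of each class of the $j$th orbit, and let $v,\bar v\in V_j$. If $\bar v\in[v']$, then $(v,\bar v)\in ge=g$. Conversely, $(v,\bar v)\in g$ gives $(v',\bar v)\in g^{-1}g=e$, and then $\bar v\in[v']$ because the orbit is an antichain. Thus $g_j$ is the action of $g$ on the $j$th orbit.

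Suppose that $g$ acts trivially. Then $(v,v)\in g$ for all $v\in V_e$. Every pair of $e=e^{|V|+2}$ factors through a repeated element, and such an element lies in $V_e$. Therefore $e\subseteq ege=g$. The same argument gives $e\subseteq g^{-1}$, and so $g=ge\subseteq gg^{-1}=e$.
\end{proof}

\begin{thm}\label{thm:dich}
Let $S$ be fixed. If $\Mon_S$ is solvable, then $\SPD(S)$ belongs to \ModPH. Otherwise, $\SPD(S)$ is \PSpace-complete.
\end{thm}
\begin{proof}
Any row can be computed from its binary index in polynomial time by repeated squaring of the transition matrix. The first claim therefore follows from Lemma~\ref{lem:nil} and fact (A), after padding the product with identities.

Assume that $\Mon_S$ is not solvable. Only hardness has to be shown. We let the period compute an element of a group, and once per period we close everything except a single path. A walk survives only if the group element returns it to that path.

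\emph{The group.} The derived series of a nonsolvable group in $\Mon_S$ ends in a nontrivial group $K$ with $K=[K,K]$. Let $e$ be its identity. By Lemma~\ref{lem:group}, there are a lane $v$ and $g_0\in K$ with $(v,v)\in e$ and $(v,v)\notin g_0$.

The elements $g\in K$ can be represented by strings $w_g$ of equal length. Indeed, since $K$ is nontrivial, $e$ is represented by a string of some length $\ell>0$. Put $m=\ell|K|$. If $w$ and $w'$ represent $g$ and $h$, then $w^{m-1}(w')^{m-1}ww'$ represents the commutator $[g,h]$, and its length is a multiple of $\ell$. Every element is a product of commutators, and we can pad with the string for $e$.

\emph{The filter.} Fix a path through $w_e$ from the lane $v$ to the lane $v$. Let $w_f$ be obtained from $w_e$ by closing all times off this path, and let $f=\rho(w_f)$. Then $(v,v)\in f$. Every path through $w_f$ lands only on the fixed path, so $(v_1,v_2)\in f$ implies $(v_1,v)\in e$ and $(v,v_2)\in e$. If $fg_0f$ were nonempty, we would get $(v,v)\in eg_0e=g_0$. Thus
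\begin{equation}\label{eq:filter}
 fg_0f=\emptyset .
\end{equation}

\emph{Programs.} We recall Barrington's construction~\cite{Barrington}. For $g\in K$, write $g^{-1}=\prod_i[h_i,h_i']$. For bits $\xi$ and $\eta$, with the convention $h^0=e$,
\[
 g\prod_i\big[h_i^{\xi},(h_i')^{\eta}\big]=g^{\mathrm{NAND}(\xi,\eta)} .
\]
Apply this identity recursively to a complete binary NAND tree of depth $d$. The result is a product that equals $g$ if the tree is true and $e$ otherwise. Each factor is a constant or has the form $h^\xi$ for a leaf $\xi$. If we pad with $e$ at each level, there are $c^d$ factors, where $c$ is a power of two that depends only on $K$. The digits of $i$ in base $c$ determine the $i$th factor and its leaf in time polynomial in $d$.

We use the construction twice. First, as in~\cite{CF,HLSVW}, a formula $\Psi=\exists x_1\forall x_2\cdots\exists x_{d-1}\forall x_d\,\varphi$ with Boolean variables $x_i$ is a NAND tree whose leaves are the values of $\varphi$. Hence a circuit of polynomial size describes a string $W$ that consists of a new symbol $\mathsf f$ followed by elements of $K$, whose product is $g_0$ if $\Psi$ is true and $e$ otherwise. Apply Lemma~\ref{lem:order} to $W$.

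Second, the conjunction of the tests of a label $g\in K$ is a NAND tree of logarithmic depth. It gives a product of polynomial length that equals $g$ if $u$ has the label $g$, and $e$ otherwise. Replace each constant factor $h$ by $w_h$, and each factor that depends on a test $A$ by the block ``$w_h$ if $u$ passes $A$, else $w_e$''.

\emph{The rounds.} Round $u$ consists of $w_e$, the block ``$w_f$ if $u$ passes all tests of $\mathsf f$, else $w_e$'', and the strings just built for all $g\in K$. If $\Psi$ is true, the relation of the period is $efg_0$, whose square is empty by \eqref{eq:filter}. If $\Psi$ is false, the relation is $efe$, which contains $(v,v)$. Lemmas~\ref{lem:nil} and~\ref{lem:real} complete the proof.
\end{proof}

It remains to locate concrete sets of durations in this dichotomy. The next theorem is an analogue of the upper bound for cylindrical computation in~\cite{HMV}.

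\begin{thm}\label{thm:pairs}
For coprime $p<q$, every group in $\Mon_{\{p,q\}}$ is abelian. Hence, for every fixed pair, $\SPD(\{p,q\})$ belongs to \ModPH.
\end{thm}
\begin{proof}
Let $K$ be a group in the monoid, let $V_j$ be one of the sets of Lemma~\ref{lem:group}, and let $g=\rho(w)\in K$. For each $v\in V_j$, choose a path through $w$ from $v$ to its image under $g_j$. No two of these paths share a time, since otherwise $g$ would relate one lane of $V_j$ to two lanes of $V_j$.

Let time run through $w$, and keep a token on the lane of the most recent time of each path. These times are distinct and lie among the last $q$ times, so the tokens always occupy distinct lanes. At each moment at most one token moves, and it moves along one arc of the cycle $\Gamma$. The cyclic order of the tokens is therefore preserved, and $g_j$ is a rotation of $V_j$. Thus $K$ embeds in a product of cyclic groups, and Theorem~\ref{thm:dich} applies.
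\end{proof}

With a third duration, the tokens can overtake each other.

\begin{thm}\label{thm:three}
The problem $\SPD(S)$ is \PSpace-complete for $S=\{1,15,90\}$, and for every $S$ with $|S|\ge3$ whose elements satisfy no nontrivial homogeneous linear relation with integer coefficients of absolute value at most $20$. In particular, it is \PSpace-complete for all but $O(N^2)$ of the three-element subsets of $\{1,\ldots,N\}$.
\end{thm}
\begin{proof}
Choose distinct $s_1,s_2\in S\setminus\{q\}$, and assign to a point $(i,j)\in\Z^2$ the lane $is_1+js_2$. For $|i|\le14$ and $|j|\le5$, this lane is $0$ only if $i=j=0$, and it never belongs to $S\setminus\{s_1,s_2,q\}$. For $\{1,15,90\}$, this holds because $|i|<15$ and $|i+15j|<90$. In the other case, a violation would give a forbidden relation.

Consequently, on every translate of the box $[0,13]\times[0,4]$, distinct points have distinct lanes, and the arcs of $\Gamma$ between these lanes are exactly the steps $(1,0)$ and $(0,1)$.

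Place five tokens in such a box. Suppose that one of them makes a step $(1,0)$ or $(0,1)$ inside the box, and that the pairwise $\ell_1$-distances are at least two both before and after the step. Let $O$ and $O'$ be the old and the new set of lanes. By (R1) and (R2), the string $\blk{O\cup O'}\blk{O'}$ maps the old lane of each token exactly to its new lane.

Call a placement \emph{spread} if it lies in a translate of $[0,12]\times[0,3]$ and its pairwise distances are at least three. From a spread placement, any set of tokens can be moved by $(1,0)$, or by $(0,1)$, one token at a time. Up to a translation, a step of one token in the opposite direction is achieved by moving the other four. Hence, up to a translation, we can realize every unit step of a token between two spread placements.

Start with tokens at $(3i,0)$ for $0\le i\le4$. Two neighbors can be exchanged through spread placements. The left one moves up by three, the right one moves left by three, and then the first one moves right by three and down by three. Afterwards, translate all tokens until the accumulated translation is a multiple of $q$ in both coordinates. The resulting string acts on the five original lanes as a transposition.

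These transpositions generate the symmetric group on five elements, so a submonoid of $\Mon_S$ maps onto this group. If a finite monoid maps onto a group, then so does any maximal group in its minimal ideal. Hence $\Mon_S$ is not solvable, and Theorem~\ref{thm:dich} applies.

For the last claim, note that dividing by $\gcd S$ preserves linear relations, and that each of the finitely many forbidden relations is satisfied by $O(N^2)$ triples.
\end{proof}

\section{A Case That Stays in NP}
By Theorem~\ref{thm:sigma}, the \NP\ bound cannot hold for a coprime pair with $q\ge4$ unless \PH\ $=$ \NP. We now show that it holds for all remaining pairs.

\begin{thm}\label{thm:np}
For every nonempty $S\subseteq\{1,2,3\}$, the problem $\SPD(S)$ is \NP-complete.
\end{thm}
\begin{proof}
Since we may assume $\gcd S=1$, either $S=\{1,\ldots,q\}$ or $S=\{p,3\}$ with $p\in\{1,2\}$. Consider the string $w_H$ of Lemma~\ref{lem:nil}. Call a time of $w_H$ \emph{dead} if it cannot be reached from the row preceding $w_H$ by steps from $S$ that land on open times of $w_H$. Then $\rho(w_H)=\emptyset$ if and only if there are $q$ consecutive dead times. If an open time $x$ is dead, then all $x-s$ with $s\in S$ are dead times of $w_H$.

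Suppose that $t,\ldots,t+q-1$ is the earliest block of $q$ consecutive dead times. For $S=\{1,\ldots,q\}$, all its times are closed, since an open one would be preceded by an earlier dead block. It suffices to guess $t$ and check these times by matrix powering.

Let $S=\{p,3\}$, and let $x\le t+2$ be open and dead. Then $x-3$ and $x-p$ are dead. If $x-p$ were open, then $x-2p$ would be dead too. But $x-p$, $x-2p$, and $x-3$ are three consecutive times before $x$, which contradicts the choice of $t$. So $x-p$ is closed.

Descending in steps of three, we obtain for each $x\in\{t,t+1,t+2\}$ a number $m\ge0$ such that
\[
 x-3m\quad\text{and}\quad x-p-3i\ \ (0\le i<m)
\]
are closed times of $w_H$. Conversely, this condition implies that $x$ is dead, by induction on $m$.

The algorithm guesses $t$ and the three numbers $m$ in binary. To verify the guess, let $B$ be the Boolean transition matrix of $H\times H$, and let $E$ be the identity matrix. The times $t_0,t_0+3,\ldots,t_0+3j$ are all closed if and only if $B^{t_0}(E\lor B^3)^j$ has no nonzero entry from $I\times I$ to $T_{spec}$. This is checked by repeated squaring, which proves membership in \NP.

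For hardness, regard a Boolean formula as a circuit with one output, and apply Lemma~\ref{lem:order}. Let round $u$ be the block ``$[\emptyset]$ if $u$ passes all tests, else $[\Z_q]$''. If the formula is satisfiable, the period contains a closed row. Otherwise, all times are open.
\end{proof}

\section{Conclusions}
We have shown that strong periodic D-detectability remains \PSpace-complete when the two events are a permutation and one of its powers, although the estimate then depends only on the elapsed time. Among fixed coprime pairs of durations, the single-event \NP\ bound extends to $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$, and to no other pair unless \PH\ $=$ \NP. Three fixed durations give \PSpace-completeness, and three is the minimum unless \ModPH\ $=$ \PSpace. For a fixed pair with $q\ge4$, our lower and upper bounds do not meet, and the exact complexity remains open.

\begin{thebibliography}{99}
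\bibitem{BM} J.~Balun and T.~Masopust. On verification of D-detectability for discrete event systems. \emph{Automatica}, 133, 2021. arXiv:1912.07312.
\bibitem{Barrington} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{J. Comput. Syst. Sci.}, 38, 1989.
\bibitem{BLMS} D.~A.~M. Barrington, C.-J. Lu, P.~B. Miltersen, and S.~Skyum. Searching constant width mazes captures the AC$^0$ hierarchy. In \emph{STACS}, 1998.
\bibitem{CF} J.-Y. Cai and M.~Furst. PSPACE survives constant-width bottlenecks. \emph{Int. J. Found. Comput. Sci.}, 2, 1991.
\bibitem{GL} S.~G\"oller and M.~Lohrey. Branching-time model checking of one-counter processes. In \emph{STACS}, 2010. arXiv:0912.4117.
\bibitem{HMV} K.~A. Hansen, P.~B. Miltersen, and V.~Vinay. Circuits on cylinders. \emph{Comput. Complexity}, 15:62--81, 2006.
\bibitem{HLSVW} U.~Hertrampf, C.~Lautemann, T.~Schwentick, H.~Vollmer, and K.~W. Wagner. On the power of polynomial time bit-reductions. In \emph{Structure in Complexity Theory}, 1993.
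\bibitem{Lautemann} C.~Lautemann. BPP and the polynomial hierarchy. \emph{Inf. Process. Lett.}, 17, 1983.
\bibitem{Lohrey} M.~Lohrey. Leaf languages and string compression. \emph{Inf. Comput.}, 209, 2011.
\bibitem{Masopust18} T.~Masopust. Complexity of deciding detectability in discrete event systems. \emph{Automatica}, 93, 2018.
\bibitem{MP} J.~S. Montague and R.~J. Plemmons. Maximal subgroups of the semigroup of relations. \emph{J. Algebra}, 13, 1969.
\bibitem{PZ} C.~H. Papadimitriou and S.~Zachos. Two remarks on the power of counting. In \emph{6th GI Conference on Theoretical Computer Science}, 1983.
\bibitem{SL} S.~Shu and F.~Lin. Generalized detectability for discrete event systems. \emph{Systems Control Lett.}, 60, 2011.
\bibitem{SLY} S.~Shu, F.~Lin, and H.~Ying. Detectability of discrete event systems. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.
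\bibitem{Toda} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J. Comput.}, 20, 1991.
\bibitem{Zhang17} K.~Zhang. The problem of determining the weak (periodic) detectability of discrete event systems is PSPACE-complete. \emph{Automatica}, 81, 2017.
\bibitem{Zhang21} K.~Zhang. New methods for verifying strong periodic detectability and strong periodic D-detectability of discrete-event systems. arXiv:2109.08854, 2021.
\end{thebibliography}
\end{document}
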